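\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tgl}{t_{\rm Gl}}

\begin{document}

\title{On the trade-off between synapses and speed\\ in Hybrid Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hopfield network with $N$ neurons and $P$ patterns can be simulated by a Hybrid Boltzmann Machine (HBM), a bipartite network of binary visible units and Gaussian hidden units, with $NP$ synapses.
We determine how far this number can be reduced at a prescribed speed of the simulation.
We take $P\le N$ random patterns, binary or Gaussian, and we allow every HBM that reproduces the energy of each configuration within $\varepsilon N$, for a small fixed $\varepsilon$.

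At a fixed positive temperature, suppose that half of the neurons must flip, in equilibrium, at least once in $\tau$ updates on average, where $\tau$ lies between a large constant and $e^N$.
We prove that, with high probability, the least number of synapses is of order
\[
N+\frac{NP}{\log\big(\frac NP\log\tau\big)} .
\]
When $P$ is proportional to $N$, the count $NP$ is therefore optimal up to a constant for bounded $\tau$, and saving a large factor $k\le c\log N$ costs a doubly exponential slowdown, $\tau=\exp(\exp\Theta(k))$.
When $P\ll N$, a factor of order $\min\{P,\log(N/P)\}$ can be saved with bounded $\tau$.
At high temperature the same law holds with the relaxation time in place of $\tau$.
\end{abstract}

\section{Introduction}

A device that samples from a probability distribution is judged by its size and by the time it takes to move between states.
In a neural network the size is set by the synapses, which must be stored and which are all used at every update.
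Hidden units can reduce their number, because one hidden unit mediates the interaction of many pairs of neurons.
They also feed the activity of each neuron back to itself, and this slows the network down.

Barra, Bernacchia, Santucci and Contucci \cite{BBSC} showed that the Hopfield network \cite{hopfield} is the visible marginal of a Hybrid Boltzmann Machine (HBM) with one analog hidden unit for each pattern.
They concluded that it can be simulated with $NP$ synapses in place of $N(N-1)/2$.
Many other HBMs have the same thermodynamics, and some of them use a large number of sparsely connected hidden units.
Here we ask how many synapses are needed by the best of these machines, given the speed at which it must run.

The mapping has been extended to correlated patterns \cite{smart}, and the size of Boltzmann machines representing a given distribution has been studied extensively \cite{martens,montufar,reinhart}.
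Gaussian auxiliary variables were proposed for parallel sampling in \cite{MS}, where the effect of the diagonal of the coupling matrix on mixing is also discussed.
Without hidden units, random dilution leads again to a number of synapses proportional to $NP$ \cite{sompolinsky}, while a wiring adapted to the patterns increases the capacity per synapse \cite{bouten}.
In circuit complexity, logarithmic savings for linear maps go back to Lupanov \cite{lupanov} (see also \cite{mailman}), and a bound on the coefficients is a classical hypothesis in lower bounds \cite{NW}.
Hamiltonians can often be sparsified \cite{BBP}, and for quantum systems a reduction of the degree may require strong interactions \cite{AZ}.
We are not aware of earlier matching bounds that relate the number of synapses of a Boltzmann machine to the speed of its dynamics.

We obtain such bounds for random patterns at every load $P\le N$, for bipartite machines that reproduce the energy per neuron within a small constant.
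The link between size and speed is the self-coupling of a neuron, the sum of its squared weights: the time between two flips is exponential in it.
We show that hidden units with few synapses carry almost no information on the patterns unless the self-coupling is large.
The remaining units have short descriptions, and counting them gives the lower bound.
We then construct two machines that together attain it, one for low storage and one for high storage.

\section{Synaptic cost and speed of an HBM}

We denote by $\Xi$ the $N\times P$ matrix of the patterns, with columns $\xi^\mu$ and rows $\xi_i$.
Its entries are independent, and either all uniform on $\pm1$ or all standard Gaussian.
For a square matrix $A$, we write $A^\circ$ for the matrix with its diagonal set to zero.
The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\langle A,B\rangle=\tr A^TB$.
Note that $\|A^\circ\|\le2\|A\|$, and that $\|A^\circ\|\le\|A\|$ if $A$ is positive semidefinite.
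The Hopfield network has energy
\begin{equation}
H_{hop}(\sigma)=-\tfrac12\,\sigma^TJ^\circ\sigma,\qquad J=\tfrac1N\,\Xi\,\Xi^T,\qquad\sigma\in\{\pm1\}^N .
\end{equation}
The load $1\le P\le N$ and the parameters $\tau,D,q$ introduced below may be arbitrary functions of $N$.
``With high probability'' means with probability tending to one as $N\to\infty$.
The letters $c,C$ denote positive constants that may change from line to line.

An HBM is specified by a real matrix $W$ with $N$ rows and any number of columns, one for each hidden unit.
It may depend on the patterns in any way.
The number of synapses $S(W)$ is the number of its nonzero entries.
At inverse temperature $\beta$, the joint distribution and the visible marginal are
\begin{equation}
Pr(\sigma,z)\propto\exp\Big(-\frac\beta2|z|^2+\beta\,\sigma^TWz\Big),\qquad
Pr(\sigma)\propto e^{-\beta H_W(\sigma)},
\end{equation}
where
\begin{equation}
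H_W(\sigma)=-\tfrac12\,\sigma^TG^\circ\sigma,\qquad G=WW^T .
\end{equation}
We call $G_{ii}$ the self-coupling of neuron $i$.
The machine of \cite{BBSC} is $W=\Xi/\sqrt N$.

We say that $W$ is \emph{$\varepsilon$-equivalent} to the Hopfield network if
\begin{equation}\label{equiv}
\max_\sigma|H_W(\sigma)-H_{hop}(\sigma)|\le\varepsilon N .
\end{equation}
The free energies per neuron then differ by at most $\varepsilon$, at every temperature and under every constraint on the overlaps.
Some tolerance is needed for a substantial saving in the Gaussian case.
Indeed, for $P\le N/2$ the couplings between the first $P$ neurons and the others have a joint density, while machines with $S$ synapses produce finitely many polynomial images of $\R^S$.
Exact equivalence thus forces $S\ge P(N-P)$ almost surely.

The dynamics is that of \cite{BBSC}.
In one update, the hidden units relax to the Gaussian law with mean $W^T\sigma$ and covariance $\beta^{-1}I$.
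Then all neurons are drawn independently, with probabilities proportional to $e^{\beta\sigma_ih_i}$, where $h=Wz$.
Let $\varphi_i$ be the probability that neuron $i$ changes sign in one update, in equilibrium.
We measure the slowdown by the median waiting time,
\begin{equation}
\tau(W)=\min\{\tau:\ 1/\varphi_i\le\tau\text{ for at least }N/2\text{ neurons}\}.
\end{equation}
This quantity is informative also at low temperature, where the Hopfield network itself relaxes slowly.

We also consider the relaxation time $\trel(W)$, the inverse spectral gap of the chain of visible configurations.
We compare it with $\tgl(W)$, the relaxation time of the Glauber dynamics for $H_W$ in which each neuron is refreshed at rate one.

\begin{theorem}\label{main}
There is an absolute constant $\varepsilon_0>0$ with the following property.
For $\beta>0$ and $0<\varepsilon\le\varepsilon_0$ there are constants $c,C,\tau_0$, depending only on $\beta$ and $\varepsilon$, such that for $1\le P\le N$, $\tau_0\le\tau\le e^N$ and
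\begin{equation}
S^*=N+\frac{NP}{\log\big(\frac NP\log\tau\big)},
\end{equation}
the following statements hold with high probability.
\begin{enumerate}
\item[(a)] Every $\varepsilon$-equivalent HBM with $\tau(W)\le\tau$ has $S(W)\ge cS^*$.
\item[(b)] Some $\varepsilon$-equivalent HBM has $\tau(W)\le\tau$ and $S(W)\le CS^*$. It also satisfies $\trel(W)\le1+\tau\,\tgl(W)$.
\item[(c)] If $\beta\le1/20$, then (a) and (b) hold with the condition $\trel(W)\le\tau$ in place of $\tau(W)\le\tau$.
\end{enumerate}
\end{theorem}

In the high storage regime, where $P/N\to\alpha\in(0,1]$, the optimal number of synapses is of order $N^2/\log\log\tau$.
It is of order $N^2$ for bounded $\tau$, and a slowdown polynomial in $N$ only lowers it to $N^2/\log\log N$.
For $P\ll N$ and bounded $\tau$, it is of order $N+NP/\log(N/P)$.

We begin by expressing the speed in terms of $G$.

\begin{lemma}\label{speed}
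For every HBM and every neuron $i$,
\begin{equation}\label{freeze}
\frac1{2\trel(W)}\le\varphi_i\le\frac12e^{-\beta G_{ii}/2}.
\end{equation}
If $\|G\|\le\Gamma$, then
\begin{equation}\label{fast}
\tau(W)\le e^{3+3\beta\Gamma},\qquad\trel(W)\le1+e^{4\beta\Gamma}\,\tgl(W).
\end{equation}
If in addition $\|G^\circ\|\le6$ and $\beta\le1/20$, then $\trel(W)\le e^{3+4\beta\Gamma}$.
\end{lemma}

\begin{proof}
The function $\sigma_i$ has variance one, by symmetry, and Dirichlet form $2\varphi_i$.
This gives the first inequality in Eq.(\ref{freeze}).

Given $(\sigma,z)$, the probability of a flip is $(1+e^{2\beta\sigma_ih_i})^{-1}$, which lies between $\frac12e^{-2\beta|h_i|}$ and $\frac12e^{-\beta\sigma_ih_i}$.
Given $\sigma$, the variable $\sigma_ih_i$ is Gaussian with variance $G_{ii}/\beta$ and mean $G_{ii}+u_i$, where $u_i=\sigma_i(G^\circ\sigma)_i$.
Hence
\begin{equation}\label{flip}
Pr(i\text{ flips}\mid\sigma)\le\tfrac12e^{-\beta G_{ii}/2-\beta u_i}.
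\end{equation}
If $\sigma^i$ denotes $\sigma$ with neuron $i$ reversed, then $e^{-2\beta u_i}=Pr(\sigma^i)/Pr(\sigma)$ has mean one.
Thus $\E e^{-\beta u_i}\le1$, and the second inequality in Eq.(\ref{freeze}) follows.

Next, $\E|h|^2=\E|G\sigma|^2+\beta^{-1}\tr G\le N(\Gamma^2+\Gamma/\beta)$.
At least half of the neurons therefore have $\beta\E|h_i|\le\sqrt2(\beta\Gamma+\frac12)$.
Jensen's inequality gives $\varphi_i\ge\frac12e^{-2\beta\E|h_i|}$, which proves the bound on $\tau(W)$.
The upper bounds on $\trel$ are derived in Appendix 2.
\end{proof}

\section{Theory of sparse HBMs}

We set $Q=(\Xi\Xi^T)^\circ=NJ^\circ$.
The Hanson--Wright inequality \cite{RV} states that, for a vector $x$ with independent binary or standard Gaussian entries and a fixed matrix $A$,
\begin{equation}\label{HW}
Pr\big(|x^TAx-\tr A|\ge u\big)\le2\exp\Big[-c\min\Big(\frac{u^2}{\|A\|_F^2},\frac u{\|A\|}\Big)\Big].
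\end{equation}
For a fixed symmetric $N\times N$ matrix $A$ we have $\langle A,Q\rangle=\sum_\mu(\xi^\mu)^TA^\circ\xi^\mu$, so that
\begin{equation}\label{HWQ}
Pr\big(|\langle A,Q\rangle|\ge u\big)\le2\exp\Big[-c\min\Big(\frac{u^2}{P\|A^\circ\|_F^2},\frac u{\|A^\circ\|}\Big)\Big].
\end{equation}
Take $A=ww^T$, with $w$ in a $\frac14$-net of the unit vectors supported on a fixed set $I$ of neurons.
This gives, for the principal submatrix $Q_{II}$,
\begin{equation}\label{block}
Pr\big(\|Q_{II}\|\ge u\big)\le2\cdot9^{|I|}\exp\big[-c\min(u^2/P,u)\big].
\end{equation}
In Appendix 1 we show that, for an absolute constant $c_0\in(0,1)$, with high probability
\begin{equation}\label{typical}
\|J\|\le5,\qquad\sum_i|\xi_i|^4\le4NP^2,\qquad\min_{|I|\ge N/4}\|Q_{II}\|_F^2\ge c_0N^2P .
\end{equation}
In particular $\|Q\|\le5N$, and by Lemma \ref{speed} the machine of \cite{BBSC} has bounded $\tau(W)$.

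\subsection{Lower bound for an arbitrary learning rule}

The lower bound does not use the Hebbian form of the couplings.
It applies to every machine whose couplings have bounded norm and which assigns a low average energy to the patterns.

\begin{theorem}\label{lower}
For $0<\kappa\le1\le K$ there is $c=c(\kappa,K)>0$ with the following property.
Let $1\le P\le N$ and $D\ge1$.
With high probability, every HBM such that
\begin{equation}\label{store}
\tr G\le DN,\qquad\|G^\circ\|\le K,\qquad\sum_\mu(\xi^\mu)^TG^\circ\xi^\mu\ge\kappa NP
\end{equation}
has at least $c\,\big(N+NP/\log(2DN/P)\big)$ synapses.
\end{theorem}

\begin{proof}
At most $S(W)$ neurons have a synapse.
By the Cauchy--Schwarz inequality and Eq.(\ref{typical}), the sum of $|\xi_i|^2$ over these neurons is at most $2P\sqrt{NS(W)}$.
Thus $\kappa NP\le2KP\sqrt{NS(W)}$, that is, $S(W)\ge\kappa^2N/4K^2$.

It remains to exclude machines with at most $S_0=\lfloor c'NP/\log(2DN/P)\rfloor$ synapses, for a small constant $c'$.
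We may assume $S_0\ge1$.
We call a machine \emph{admissible} if it has at most $S_0$ synapses and satisfies the first two conditions in Eq.(\ref{store}).
This notion does not involve the patterns.

\emph{Light units.}
Set $\theta=\kappa/(8D)$ and fix a small absolute constant $c_1<1$.
Let $d\le N$ be the least positive integer with
\begin{equation}\label{defd}
d\log(eN/d)>c_1\theta^2P .
\end{equation}
A hidden unit is \emph{light} if it has fewer than $d$ synapses, and \emph{heavy} otherwise.
With high probability,
\begin{equation}\label{rip}
\|Q_{II}\|\le\theta P\qquad\text{for all }|I|<d .
\end{equation}
For $d=1$ there is nothing to prove.
For $d\ge2$, we sum Eq.(\ref{block}) over the sets of size $d-1$.
By minimality of $d$, the result is at most $2\exp(4c_1\theta^2P-c\theta^2P)$.
This tends to zero, because $d\ge2$ implies $c_1\theta^2P\ge\log N$.

Eq.(\ref{rip}) is a restricted isometry property in the sense of \cite{CT}; its relation to sums of sparse positive matrices was used in \cite{BDMS}.
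It implies that the columns $w_k$ of any admissible machine satisfy
\begin{equation}\label{light}
\Big|\sum_{k\text{ light}}w_k^TQw_k\Big|\le\theta P\tr G\le\frac{\kappa NP}8 .
\end{equation}

\emph{Heavy units.}
We collect the heavy columns of an admissible machine in a matrix $U$, padded with zeros to have $\lfloor S_0/d\rfloor$ columns.
It has at most $NS_0/d$ entries, of which at most $S_0$ are nonzero.
There are therefore at most $(eN/d)^{S_0}$ possible supports.

For each support, $U$ lies in a Euclidean ball of radius $\sqrt{DN}$ and dimension at most $S_0$.
We divide this ball into at most $(5/r)^{S_0}$ cells of diameter at most $r\sqrt{DN}$, where $r=\kappa P/(40DN)$.
Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$, Eq.(\ref{defd}) gives $d/N\ge(c_1\theta^2P/2N)^2$.
The total number of cells is thus at most
\begin{equation}\label{cells}
\exp\big[C(\kappa)S_0\log(2DN/P)\big]\le\exp\big[C(\kappa)c'NP\big].
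\end{equation}
If $U$ and $U'$ belong to the same cell, then
\begin{equation}\label{heavy}
|\langle UU^T-U'U'^T,Q\rangle|\le\|Q\|\,\|U-U'\|_F\,(\|U\|_F+\|U'\|_F)\le\frac{\kappa NP}4 .
\end{equation}

\emph{Representatives.}
The light units cannot simply be removed, because they may cancel large couplings created by the heavy ones.
Instead, for each cell that contains the heavy part of some admissible machine, we fix one such machine $W_*$, including its light units.
We make this choice before drawing the patterns, and we write $G_*=W_*W_*^T$.

Suppose that an admissible $W$ satisfies the third condition in Eq.(\ref{store}), and let $W_*$ be the representative of its cell.
Using Eq.(\ref{heavy}), and Eq.(\ref{light}) for both machines, we find
\[
\langle G_*,Q\rangle\ge\langle G,Q\rangle-\frac{\kappa NP}4-2\,\frac{\kappa NP}8\ge\frac{\kappa NP}2 .
\]
For a fixed representative we have $\|G_*^\circ\|\le K$ and $\|G_*^\circ\|_F^2\le K^2N$.
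By Eq.(\ref{HWQ}), the last event has probability at most $2\exp(-c\kappa^2NP/K^2)$.
By Eq.(\ref{cells}), the sum over the cells tends to zero if $c'$ is small enough.
\end{proof}

\subsection{Saving synapses at low storage}

A group of $b$ binary patterns divides the neurons into sublattices, according to the values that the patterns take on them \cite{vHK}.
One hidden unit for each pair of opposite sublattices costs one synapse per neuron in place of $b$, as in \cite{lupanov,mailman}.
However, these units also store all the odd products of the patterns in the group.
We suppress the products by building the sublattices from several noisy copies of the patterns.

\begin{proposition}\label{low}
Let $0<\varepsilon<1$ be fixed and $1\le P\le N$.
With high probability there is an HBM with
\[
\|G-J\|\le\varepsilon,\qquad S(W)\le C(\varepsilon)\Big(N+\frac{NP}{\log(2N/P)}\Big).
\]
\end{proposition}

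\begin{proof}
Let $\theta$ be a small multiple of $\varepsilon$, and $R=\lceil\theta^{-4}\rceil$.
We may assume that $N/P$ exceeds a large constant depending on $\theta$, since otherwise $W=\Xi/\sqrt N$ suffices.
Set $b=\lfloor\frac14\log_2(N/P)\rfloor$ and divide the patterns into $\lceil P/b\rceil$ groups of size at most $b$.

Let $x_i^\mu$ be the point of $[-1,1]$ closest to $\theta\xi_i^\mu$.
Given the patterns, draw independent signs $\eta_i^{\mu,r}$ with mean $x_i^\mu$, for $r=1,\dots,R$.
For each copy $r$, each group $B$ and each pair of opposite vectors $\pm a\in\{\pm1\}^B$, we introduce a hidden unit.
Its weight on neuron $i$ is
\[
\Big(\frac{2^{|B|-1}}{R\theta^2N}\Big)^{1/2}\Big(\ind[\eta_i^{B,r}=a]-\ind[\eta_i^{B,r}=-a]\Big),\qquad\eta_i^{B,r}=(\eta_i^{\mu,r})_{\mu\in B}.
\]
Each neuron has exactly $R\lceil P/b\rceil$ synapses, which gives the bound on $S(W)$.

For $\eta,\eta'\in\{\pm1\}^B$, expanding $\prod_\mu(1\pm\eta_\mu\eta'_\mu)$ shows that
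\[
2^{|B|-1}\big(\ind[\eta=\eta']-\ind[\eta=-\eta']\big)=\sum_{F\subset B,\ |F|\text{ odd}}\ \prod_{\mu\in F}\eta_\mu\eta'_\mu .
\]
Hence $G=XX^T/(R\theta^2N)$, where $X$ has entries $\prod_{\mu\in F}\eta_i^{\mu,r}$, with one column for each $r$ and each odd subset $F$ of a group.
We write $X=\bar X+Z$, where the conditional mean $\bar X$ has entries $\prod_{\mu\in F}x_i^\mu$.
These do not depend on $r$, so that
\[
\bar X\bar X^T=R\,(X_1X_1^T+X_3X_3^T).
\]
Here $X_1=(x_i^\mu)$, and $X_3$ has one column for each $F$ with $|F|\ge3$.

We use the following standard estimate \cite{vershynin}.
Let $Y$ have $N$ independent, identically distributed rows, with second moment matrix $\Sigma$ and subgaussian norm at most $L$.
If $Y$ has at most $M\le N$ columns, then with probability at least $1-2e^{-M}$
\begin{equation}\label{cov}
\|Y\|^2/N\le\|\Sigma\|+CL^2\sqrt{M/N}.
\end{equation}
We apply it to $Z$, $X_3$ and $\Xi-X_1/\theta$, with $M=RP2^b$, which lies between $N^{1/4}/2$ and $N$.

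By independence and symmetry, the three matrices $\Sigma$ are diagonal.
Their norms are at most $1$, $\theta^6$ and $\E[\xi^2\ind_{|\xi|>1/\theta}]\le3\theta^2$, respectively.
A row of $X_3$ consists of independent centered blocks, one for each group, of Euclidean length at most $2^{b/2}$.
Given the patterns, a row of $Z$ consists of independent centered blocks, one for each $(r,B)$, of length at most $2^{1+b/2}$.
Hoeffding's inequality gives $L^2\le C2^b$ in both cases, while $L\le C$ for the third matrix.

The last term in Eq.(\ref{cov}) is therefore at most $C\sqrt R\,(P/N)^{1/8}\le\theta^6$.
With high probability,
\[
\|Z\|^2\le2N,\qquad\|X_3\|^2\le2\theta^6N,\qquad\|\Xi-X_1/\theta\|^2\le4\theta^2N .
\]
Set $V=\bar X/(\theta\sqrt{RN})$ and $V'=Z/(\theta\sqrt{RN})$.
Together with $\|J\|\le5$, these bounds give $\|VV^T-J\|\le C\theta$ and $\|V'\|\le\sqrt2\,\theta$.
Since $G=(V+V')(V+V')^T$, we obtain $\|G-J\|\le C\theta\le\varepsilon$.
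\end{proof}

This machine also follows the trajectories of the machine of \cite{BBSC}.
Given $\sigma$, its input $h$ is distributed as $G\sigma+\beta^{-1/2}G^{1/2}g$, with $g$ standard Gaussian, and $\|G^{1/2}-J^{1/2}\|\le\sqrt\varepsilon$.
Start the two machines from the same state, use the same $g$, and couple each neuron optimally.
The expected fraction $d_n$ of disagreeing neurons after $n$ updates then satisfies
\[
d_{n+1}\le\tfrac\beta2\big(\varepsilon+\sqrt{\varepsilon/\beta}+10\sqrt{d_n}\big).
\]
For each fixed $n$ it tends to zero with $\varepsilon$, uniformly in $N$.

\subsection{Saving synapses at high storage}

When $P$ is proportional to $N$, Theorem \ref{lower} shows that a large saving requires a large self-coupling.
We now attach each hidden unit to a block of about $N/q$ neurons, with random weights, and to those neurons outside the block on which these weights produce an exceptionally large field.
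Selecting a fraction $1/q$ of the neurons increases the squared field by a factor $\log q$, which is the saving.

\begin{proposition}\label{high}
For each $0<\varepsilon<1$ there is $q_0$ with the following property.
Let $1\le P\le N$, and let $q$ be an integer with $\max\{q_0,(N/P)^2\}\le q\le N^{1/50}$.
With high probability there is an HBM with
\[
\|G^\circ-J^\circ\|\le\varepsilon,\qquad\|G\|\le5\sqrt q,\qquad S(W)\le\frac{CNP}{\varepsilon^2\log q}.
\]
\end{proposition}

\begin{proof}
Write $\alpha=P/N\ge q^{-1/2}$.
We divide the neurons into $q$ fixed blocks, of sizes between $N/(2q)$ and $2N/q$.
Let $J^\times$ be $J$ with its diagonal blocks set to zero.
It is the difference of two positive semidefinite matrices of norm at most $5$, so $\|J^\times\|\le5$.

For a block $A$ and neurons $j,l\notin A$, define
\[
v_j=(J_{ij})_{i\in A},\qquad s_j=|v_j|,\qquad\rho_{jl}=\frac{v_j\cdot v_l}{s_js_l}.
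\]
In Appendix 3 we show that with high probability, for all blocks and all $j\ne l$,
\begin{equation}\label{incoh}
\|J^\circ-J^\times\|\le\frac C{\sqrt q},\qquad\frac\alpha{5q}\le s_j^2\le\frac{5\alpha}q,\qquad|\rho_{jl}|\le N^{-2/5}.
\end{equation}
From now on the patterns are fixed and satisfy Eqs.(\ref{typical},\ref{incoh}).

\emph{A continuum of hidden units.}
Let $\zeta$ be a standard Gaussian variable.
Define $t$, $\chi$, $f$ and $\Lambda$ by
\[
Pr(|\zeta|>t)=\frac1q,\qquad\chi=\E[\zeta^2\ind_{|\zeta|>t}],\qquad f(u)=\frac{u\,\ind_{|u|>t}}\chi,\qquad\Lambda=\sqrt{\frac\alpha\chi}.
\]
For large $q$, Gaussian tail estimates give $\log q\le t^2\le2\log q$ and $t^2/q\le\chi\le2t^2/q$.
Consequently
\begin{equation}\label{Lambda}
\frac{\sqrt q}{4\log q}\le\Lambda^2\le\frac{\alpha q}{\log q}.
\end{equation}
The function $f$ is odd, with $\E[\zeta f(\zeta)]=1$ and $\E f(\zeta)^2=1/\chi$.
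Expanding it in Hermite polynomials, we find for standard Gaussians $\zeta,\zeta'$ with correlation $\rho$ that
\begin{equation}\label{mehler}
|\E f(\zeta)f(\zeta')-\rho|\le|\rho|^3/\chi .
\end{equation}

For each block $A$, let $g\in\R^N$ be standard Gaussian on $A$ and zero elsewhere.
Let $y_j=s_jf(g\cdot v_j/s_j)$ for $j\notin A$, and $y_j=0$ on $A$.
We define
\[
w=\frac1{\sqrt2}\big(\Lambda^{1/2}g+\Lambda^{-1/2}y\big),\qquad\tilde G=\sum_A\E\,ww^T .
\]
Conditioning on $g\cdot v_j$ shows that $\E g_iy_j=J_{ij}$ for $i\in A$ and $j\notin A$.
Therefore
\begin{equation}
\tilde G=\frac\Lambda2I+J^\times+\frac1{2\Lambda}\sum_A\E\,yy^T .
\end{equation}
The diagonal entries of $\sum_A\E yy^T$ are at most $5\alpha/\chi=5\Lambda^2$.
By Eqs.(\ref{incoh},\ref{mehler}), its other entries differ from those of $(J^\times)^2$ by at most $5\Lambda^2N^{-6/5}$.
The matrix of these differences has norm at most $5qN^{-1/5}\le1$, and $\|((J^\times)^2)^\circ\|\le25$.
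For large $q_0$ we conclude that
\begin{equation}\label{tilde}
\|\tilde G^\circ-J^\times\|\le13/\Lambda,\qquad\|\tilde G\|\le3\Lambda+5+13/\Lambda\le4\Lambda .
\end{equation}

\emph{The units are sparse.}
Let $\psi(u)$ vanish for $|u|\le t-1/t$, equal one for $|u|\ge t$, and be linear in $|u|$ in between.
The number of nonzero entries of $y$ is at most $\Phi(g)^2$, where
\[
\Phi(g)=\Big(\sum_{j\notin A}\psi(g\cdot v_j/s_j)^2\Big)^{1/2}.
\]
We have $\E\Phi^2\le N\,Pr(|\zeta|>t-1/t)\le CN/q$.
The Lipschitz constant of $\Phi$ is at most $t\|J\|/\min_js_j\le Cq$.
By Gaussian concentration, there is an absolute constant $C_1$ such that $w$ has at most $C_1N/q$ nonzero entries, except on an event of probability at most $\exp(-cN/q^3)$.

Let $\hat G$ be defined as $\tilde G$, with this event removed from each expectation.
Since $|y|\le5q|g|$, the moment $\E|w|^4$ is bounded by a power of $N$.
The Cauchy--Schwarz inequality then gives $\|\hat G-\tilde G\|\to0$.
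Also $\|\hat G\|\le\|\tilde G\|\le4\Lambda$.

The matrices $ww^T$, where $w$ has at most $C_1N/q$ nonzero entries, generate a convex cone.
This cone is closed, because its section of trace one is the convex hull of a compact set.
Hence $\hat G=\sum_kw_kw_k^T$ is a finite sum of such matrices.

\emph{Selection of the units.}
We use the theorem of Batson, Spielman and Srivastava \cite{BSS}.
For any finite sum $\hat G=\sum_kw_kw_k^T$ with $w_k\in\R^N$ and any $0<\delta<1$, there are coefficients $a_k\ge0$, at most $CN/\delta^2$ of them nonzero, such that
\[
(1-\delta)\hat G\preceq\sum_ka_kw_kw_k^T\preceq(1+\delta)\hat G .
\]
We take $\delta=\varepsilon/(16\Lambda)$, and we let the nonzero vectors $\sqrt{a_k}\,w_k$ be the columns of $W$.
Then $\|G-\hat G\|\le\varepsilon/4$, so $\|G\|\le5\Lambda\le5\sqrt q$.
By Eqs.(\ref{incoh},\ref{Lambda},\ref{tilde}), for large $q_0$ and $N$,
\[
\|G^\circ-J^\circ\|\le\frac\varepsilon2+o(1)+\frac{13}\Lambda+\frac C{\sqrt q}\le\varepsilon .
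\]
Finally, by Eq.(\ref{Lambda}),
\[
S(W)\le\frac{CN\Lambda^2}{\varepsilon^2}\cdot\frac{C_1N}q\le\frac{CNP}{\varepsilon^2\log q}.\qedhere
\]
\end{proof}

\subsection{Derivation of the trade-off}

We now prove Theorem \ref{main}.

\emph{Lower bound.}
Let $W$ be $\varepsilon$-equivalent, with either $\tau(W)\le\tau$ or $\trel(W)\le\tau$.
By Eq.(\ref{freeze}), at least $N/2$ neurons have
\[
G_{ii}\le D:=\max\{1,(2/\beta)\log\tau\}.
\]
Set $\Delta=G^\circ-J^\circ$.
The form $x^T\Delta x$ is linear in each variable, so Eq.(\ref{equiv}) bounds its modulus by $2\varepsilon N$ on all of $[-1,1]^N$.
By polarization, $|x^T\Delta x'|\le4\varepsilon N$ for $x,x'$ in this cube.

Grothendieck's factorization (see \cite{tropp}) states that a symmetric matrix $\Delta$ can be written as $LAL$, where $L$ is diagonal and nonnegative, $\tr L^2=1$, and
\[
\|A\|\le2\max_{x,x'\in[-1,1]^N}|x^T\Delta x'| .
\]
At most $N/8$ neurons have $L_{ii}^2>8/N$.
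We thus obtain a set $I$ of at least $N/4$ neurons, all with $G_{ii}\le D$, such that $\|\Delta_{II}\|\le64\varepsilon$.

Delete the synapses of the neurons outside $I$, and let $G'$ be the matrix of the resulting machine.
Take $\varepsilon_0=c_0/640$.
Then $\tr G'\le DN$ and $\|G'^\circ\|\le5+64\varepsilon\le6$.
Moreover, Eq.(\ref{typical}) and its consequence $\|\Xi\|_F^2\le5NP$ give
\[
\langle G',Q\rangle\ge\frac1N\|Q_{II}\|_F^2-64\varepsilon\|\Xi\|_F^2\ge\frac{c_0}2NP .
\]
Theorem \ref{lower} applies with $K=6$ and $\kappa=c_0/2$.
For $\tau\ge\tau_0$ we have $\log(2DN/P)\le C(\beta)\log(\frac NP\log\tau)$, and therefore $S(W)\ge cS^*$.

\emph{Upper bound.}
Set
\[
\Gamma=\frac{\log\tau-3}{4\beta},\qquad q=\big\lfloor\min\{\Gamma^2/25,\ N^{1/50}\}\big\rfloor .
\]
For large $\tau_0$ and $N$ we have $\Gamma\ge6$ and $q\ge q_0$.
Since $\log\tau\le N$, we also have $\log\log\tau\le100\log q$.

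If $q\ge(N/P)^2$, then $\log(\frac NP\log\tau)\le101\log q$, and we use Proposition \ref{high}.
Otherwise $\log(\frac NP\log\tau)\le201\log(N/P)$, and we use Proposition \ref{low}.
In both cases
\[
S(W)\le CS^*,\qquad\|G^\circ-J^\circ\|\le2\varepsilon,\qquad\|G\|\le\Gamma,\qquad\|G^\circ\|\le6 .
\]
The second inequality implies Eq.(\ref{equiv}), and Lemma \ref{speed} gives the bounds on the times in (b) and (c).
This completes the proof.\qed

\medskip
The bounds involving $\tau(W)$ remain true if the flip probabilities are computed from any given configuration, such as a corrupted pattern, rather than in equilibrium.
The proof of the upper bound is unchanged.
For the lower bound, note that $\sum_i|u_i|\le(5+4\varepsilon)N\le6N$, so that $|u_i|\le48$ for all but $N/8$ neurons.
Eq.(\ref{flip}) then gives $G_{ii}\le D+96$ for at least $3N/8$ neurons, and the set $I$ still has at least $N/4$ elements.

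\section{Conclusions}

We have found, up to constant factors, the number of synapses with which a bipartite HBM can reproduce the thermodynamics of a random Hopfield network at a given speed and at a fixed small accuracy.
In the high storage regime, the machine of \cite{BBSC} is optimal among those with bounded slowdown.
Sparser machines exist, but the slowdown is doubly exponential in the factor saved.
One exponential arises because the information carried by a synapse is logarithmic in the self-coupling.
The other is the time that a neuron needs to overcome its own feedback.

In the low storage regime, one hidden unit for each pattern is not the best design when $P$ is large.
Units attached to sublattices save a factor of order $\min\{P,\log(N/P)\}$ and produce nearly the same trajectories over bounded times.
In both regimes the saving concerns connections and arithmetic operations per update.
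It is not a saving of stored bits, since the wiring itself encodes the patterns.

We have not optimized the constants or their dependence on $\varepsilon$.
The lower bound covers exactly equivalent machines, but the constructions are approximate.
The proofs use the fact that the hidden units are Gaussian and do not interact, and we leave open the trade-off for digital hidden units and for the interacting hidden layers considered in \cite{BBSC}.

\section*{Appendix 1}

In this appendix we prove Eq.(\ref{typical}).
The matrix $\Xi$ is a submatrix of an $N\times N$ matrix with the same law of the entries, whose norm is $(2+o(1))\sqrt N$ \cite{YBK}.
This gives the first bound.
The second follows from Chebyshev's inequality, since $\E|\xi_i|^4\le3P^2$ and $\E|\xi_i|^8\le105P^4$.

For the third, choose an absolute constant $c_2>0$ such that $Pr(|\xi_i|^2\le c_2P)\le1/36$ for all $P$.
With high probability at most $N/18$ neurons have $|\xi_i|^2\le c_2P$.
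If $\Xi_I$ denotes the rows of $\Xi$ in $I$, it follows that
\begin{equation}\label{mass}
\|\Xi_I\|_F^2\ge c_2NP/18\qquad\text{for all }|I|\ge N/9 .
\end{equation}

Suppose first that $P\le\sqrt N$.
The matrix $\Xi_I\Xi_I^T$ has rank at most $P$, so for $|I|\ge N/4$
\[
\|Q_{II}\|_F^2\ge\frac{\|\Xi_I\|_F^4}P-\sum_i|\xi_i|^4\ge\Big(\frac{c_2}{18}\Big)^2N^2P-4NP^2\ge c_0N^2P .
\]

Suppose now that $P>\sqrt N$.
Fix disjoint sets $I_1,I_2$ of size at least $N/9$.
Condition on $M=\Xi_{I_1}^T\Xi_{I_1}$, and assume that $\tr M\ge c_2NP/18$ and $\|M\|\le5N$.
The quadratic form
\[
\|Q_{I_1I_2}\|_F^2=\sum_{j\in I_2}\xi_j^TM\xi_j
\]
has mean $|I_2|\tr M$.
Its matrix has norm at most $5N$ and squared Frobenius norm at most $5N|I_2|\tr M$.
By Eq.(\ref{HW}), it falls below half of its mean with probability at most $2e^{-cNP}$.

There are at most $3^N$ pairs $(I_1,I_2)$, so the union of these events has vanishing probability.
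The assumptions on $M$ hold for all $I_1$ simultaneously, by Eq.(\ref{mass}) and $\|J\|\le5$.
Every set of size at least $N/4$ contains such a pair, and the claim follows.

\section*{Appendix 2}

In this appendix we prove the upper bounds on $\trel$ in Lemma \ref{speed}.
The transition operator of the visible chain is $f\mapsto\E[\E[f|z]\,|\,\sigma]$, which is positive semidefinite.
Let $\lambda$ be its second eigenvalue, which we may assume positive, and let $f$ be an eigenfunction with mean zero and variance one.
For $F=\E[f|z]$ we have
\[
\E F^2=\lambda,\qquad\E[F|\sigma]=\lambda f,\qquad\E\operatorname{Var}(F|\sigma)=\lambda(1-\lambda).
\]

Fix $\sigma$, and consider the ratios of Gaussian densities $\ell_i(z)=Pr(z|\sigma^i)/Pr(z|\sigma)$.
They satisfy
\[
\operatorname{Cov}(F,\ell_i|\sigma)=\lambda\big(f(\sigma^i)-f(\sigma)\big),\qquad
\operatorname{Cov}(\ell_i,\ell_j|\sigma)=e^{4\beta\sigma_i\sigma_jG_{ij}}-1 .
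\]
The norm of an entrywise product of matrices is at most the product of their norms.
Expanding the exponential, we see that the covariance matrix of the $\ell_i$ has norm at most $e^{4\beta\Gamma}$.
Hence $\sum_i\operatorname{Cov}(F,\ell_i|\sigma)^2\le e^{4\beta\Gamma}\operatorname{Var}(F|\sigma)$, and averaging over $\sigma$ gives
\begin{equation}\label{compare}
\lambda^2\,\E\sum_i\big(f(\sigma^i)-f(\sigma)\big)^2\le e^{4\beta\Gamma}\lambda(1-\lambda).
\end{equation}
The expectation on the left is at least the Glauber Dirichlet form $\sum_i\E\operatorname{Var}(f\,|\,\sigma_j,\,j\ne i)$, which is at least $1/\tgl$.
Therefore
\[
\trel=1+\frac\lambda{1-\lambda}\le1+e^{4\beta\Gamma}\tgl .
\]

Eldan, Koehler and Zeitouni \cite{EKZ} proved that $\tgl\le(1-\|A\|)^{-1}$ for the Ising measure proportional to $\exp(\sigma^TA\sigma/2)$, whenever $A$ is positive semidefinite and $\|A\|<1$.
If $\|G^\circ\|\le6$ and $\beta\le1/20$, we take $A=\beta(G^\circ+6I)$, whose norm is at most $3/5$.
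Then $\tgl\le5/2$, and $\trel\le e^{3+4\beta\Gamma}$.

\section*{Appendix 3}

In this appendix we prove Eq.(\ref{incoh}).
The matrix $J^\circ-J^\times$ is block diagonal, with blocks $Q_{AA}/N$.
We apply Eq.(\ref{block}) with $u=CN/\sqrt q$.
For large $C$, the failure probability is at most $2e^{-N/q}$ for each block, and the first bound follows.

For a block $A$, let $M=\Xi_A^T\Xi_A$, so that
\[
v_j\cdot v_l=\xi_j^TM\xi_l/N^2\qquad(j,l\notin A).
\]
With high probability every block satisfies $\|M\|\le5N$ and, by Eq.(\ref{HW}), $\frac12|A|P\le\tr M\le2|A|P$.
In that case
\[
\frac\alpha{4q}\le\frac{\tr M}{N^2}\le\frac{4\alpha}q,\qquad\|M\|_F\le5N^{3/2}.
\]
The rows outside $A$ are independent of $M$.
We condition on $M$ and apply Eq.(\ref{HW}) to $\xi_j$, or to the pair $(\xi_j,\xi_l)$, with $u=N^{1.55}$.
Except with probability $2\exp(-cN^{0.1})$,
\[
\Big|v_j\cdot v_l-\delta_{jl}\frac{\tr M}{N^2}\Big|\le N^{-0.45}.
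\]
By a union bound this holds for all $A,j,l$.
Since $\alpha/q\ge q^{-3/2}\ge N^{-0.03}$, we obtain the bounds on $s_j^2$, and $|\rho_{jl}|\le5N^{-0.42}\le N^{-2/5}$ for $j\neq l$ and large $N$.

\end{document}
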